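\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\iid}{\overset{\mathrm{i.i.d.}}{\sim}}

\title{The Detection Boundary for Weak Distribution Shifts\\ via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak distribution shift can be modeled by moving a null distribution $P$ a fraction $\epsilon_n$ of the way along the optimal transport path to another distribution $Q$. Hur and Liang found the limiting Type I and Type II errors of the weighted Wasserstein test in this model, with a phase transition at $\epsilon_n \asymp n^{-1/2}$. Their proof rests on weak convergence of the quantile process in the uniform norm. We give a short, self-contained proof that needs no empirical process theory. One integration by parts shows that each sample quantile is close in mean square to an average of independent variables. Bounded convergence and the ordinary central limit theorem then give all three regimes. The proof uses neither continuity of the null density nor the Lipschitz condition on the transport map.
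\end{abstract}

\tableofcontents

\section{Introduction}

In a detection problem with a weak signal, one must decide between
\begin{equation}
\label{eq:detection}
H_0^{(n)} : X_1,\ldots,X_n \iid P
\quad\text{vs.}\quad
H_1^{(n)} : X_1,\ldots,X_n \iid Q_n,
\end{equation}
where $Q_n$ approaches $P$ as the sample grows. Contamination models obtain $Q_n$ by replacing a small share of the observations. \citet{HL} instead move every observation a little, as when each member of a population responds slightly to a policy. Their main theorem gives the exact limiting errors of a Wasserstein test against such alternatives.

This paper gives a simpler proof of that theorem. The test statistic is an integral over quantile levels, so it is enough to approximate one sample quantile at a time, provided the error is measured in mean square. Such an approximation takes two second moments and one covariance, and all three can be computed by hand.

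\subsection{Displacement interpolation and quantile functions}

Let $P$ and $Q$ be distributions on $\R$ with distribution functions $F$ and $G$, where $F$ is continuous. Write
\[
q := F^{-1}, \qquad D := G^{-1}-F^{-1}
\]
for the null quantile function and the displacement at each quantile level. The displacement interpolation of \citet{McCann} is the path
\[
P_\epsilon := \big((1-\epsilon)\mathrm{Id}+\epsilon\, G^{-1}\circ F\big)_\# P, \qquad 0\le\epsilon\le 1,
\]
where $\#$ denotes the pushforward. If $U$ is uniform on $(0,1)$, then $q(U)\sim P$ and $F(q(U))=U$. Hence $P_\epsilon$ is the law of $(q+\epsilon D)(U)$. The function $q+\epsilon D=(1-\epsilon)F^{-1}+\epsilon G^{-1}$ is nondecreasing, so the shift keeps a sample in the same order.

\subsection{Problem description}

Take $Q_n=P_{\epsilon_n}$ in \eqref{eq:detection}, with $\epsilon_n\in[0,1]$, and put
\[
\gamma_n := n^{1/2}\epsilon_n .
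\]
The problem is to find the limiting errors of the weighted Wasserstein test when $\gamma_n$ tends to zero, to infinity, or to a positive constant.

\subsection{Related literature}

\paragraph{Wasserstein tests and quantile processes}
The model, the test and the error formulas are due to \citet{HL}, whose proof is the only earlier one known to us. It starts from the limit theorem for the quantile process in $\ell^\infty(0,1)$, which comes from Donsker's theorem and the Hadamard differentiability of inversion \citep[Lemma 3.9.23]{VW}. Limit theory for quantile processes in integral norms is developed by \citet{Mason}, \citet{CHS}, \citet{BGU} and \citet{BK}. Those works handle unbounded supports or singular weights, which do not arise here. \citet{Zou} derive the local power of related two-sample tests from convergence of quantile processes in $L^2(0,1)$. Their limit, like the one below, is the norm of a shifted Gaussian element.

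\paragraph{Linear approximation of order statistics}
Approximating a sample quantile by the empirical distribution function is the idea of \citet{Bahadur}. \citet{Stigler} approximated order statistics in mean square, using H\'ajek's projection, to prove limit theorems for their linear combinations. \citet{Duttweiler} found the exact mean-square error of Bahadur's approximation for uniform samples. The estimate in Lemma \ref{lem:one} is a coarse form of that result, for which we give a direct proof. The integration by parts in that proof is a case of the covariance identity of \citet{Hoeffding}. Analogous covariance formulas for Gaussian order statistics are due to \citet{Siegel} and \citet{RS}, and \citet{Liu} derived such formulas from Stein's identity. The projection argument in Lemma \ref{lem:gauss} is the standard proof of the central limit theorem in Hilbert space; see \citet[Section 1.8]{VW}. Our contribution is to obtain the whole detection theorem from these elementary ideas. None of the results cited in this subsection is assumed.

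\paragraph{Notation}
The arrow $\leadsto$ means convergence in distribution. We write $K(s,u):=\min\{s,u\}-su$ for the covariance function of the standard Brownian bridge $(\bB_u)_{u\in[0,1]}$. Given a weight measure $\omega$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the separable Hilbert space $L^2(\omega)$.

\section{Main Results}

\paragraph{Testing procedure}
Let $P_n$ be the empirical measure of $X_1,\ldots,X_n$. The test rejects when $P_n$ is far from $P$ in the following sense.

\begin{definition}
For a finite Borel measure $\omega$ on $(0,1)$, the weighted Wasserstein distance between distributions $\mu,\nu$ with quantile functions $F_\mu^{-1},F_\nu^{-1}$ is $W_{2,\omega}(\mu,\nu):=\|F_\mu^{-1}-F_\nu^{-1}\|$.
\end{definition}

In particular, $W_{2,\omega}(P,Q)=\|D\|$.

\paragraph{Asymptotic phase transition}
The following statement contains Theorem 1 of \citet{HL}.

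\begin{theorem}
\label{thm:main}
Assume that
\begin{itemize}
\item[(a)] $F$ has a density $f$ that is at least $c>0$ on a compact interval $I_F$ and vanishes outside it;
\item[(b)] $G^{-1}$ is bounded on $(0,1)$;
\item[(c)] $\omega$ is finite and absolutely continuous with respect to Lebesgue measure, and $W_{2,\omega}(P,Q)\neq0$.
\end{itemize}
Set $\bH(u):=\bB_u/f(F^{-1}(u))$. For $\gamma\ge0$, let $\Psi_\gamma$ be the distribution function of
\begin{equation}
\label{eq:Psi}
\int_0^1 \bH(u)^2\dd\omega(u)+2\gamma\int_0^1\bH(u)\big(G^{-1}(u)-F^{-1}(u)\big)\dd\omega(u).
\end{equation}
Given $\alpha\in(0,1)$, choose $C_\alpha$ with $\Psi_0(C_\alpha)=1-\alpha$, and reject $H_0^{(n)}$ exactly when $nW_{2,\omega}^2(P_n,P)>C_\alpha$. The Type I error of this test tends to $\alpha$. Its Type II error tends to
\begin{itemize}
\item[(i)] $1-\alpha$, if $n^{1/2}\epsilon_n\to0$;
\item[(ii)] $0$, if $n^{1/2}\epsilon_n\to\infty$;
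\item[(iii)] $\Psi_\gamma\big(C_\alpha-\gamma^2W_{2,\omega}^2(P,Q)\big)$, if $n^{1/2}\epsilon_n\to\gamma\in(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{remark}
Hur and Liang also assume that $f$ is continuous on $I_F$, that $G^{-1}\circ F$ is Lipschitz, and that $\epsilon_n\to0$. The proof below has no use for these conditions. Section \ref{sec:analysis} states its steps, and Appendix \ref{sec:proofs} proves them in full.
\end{remark}

\section{Asymptotic Analysis}
\label{sec:analysis}

Conditions (a)--(c) are in force in this section and in the appendix.

\subsection{Preliminaries}

Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$, and let $V_n(u)$ be the $\lceil nu\rceil$-th smallest of them. We may take $X_i=(q+\epsilon_nD)(U_i)$, the null hypothesis being the case $\epsilon_n=0$. Since $q+\epsilon_nD$ is nondecreasing, $P_n$ has quantile function $(q+\epsilon_nD)\circ V_n$. Therefore
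\begin{equation}
\label{eq:norm}
\sqrt n\,W_{2,\omega}(P_n,P)=\|\bH_n+\gamma_nD_n\|,
\qquad
\bH_n:=\sqrt n\,(q\circ V_n-q),\quad D_n:=D\circ V_n .
\end{equation}
Hur and Liang couple the two hypotheses in the same way and then expand the square. We leave the norm intact and find the limits of $\bH_n$ and $D_n$.

The main step compares a uniform sample quantile with a sum of independent variables. Define
\[
Z_n(u):=\sqrt n\,\big(V_n(u)-u\big),
\qquad
Y_n(u):=\frac1{\sqrt n}\sum_{i=1}^n\big(u-\one\{U_i\le u\}\big).
\]
For every $n$, the function $Y_n$ has mean zero and covariance $K$.

\begin{lemma}[One quantile]
\label{lem:one}
For all $n\ge1$ and $u\in(0,1)$,
\begin{equation}
\label{eq:moments}
\E\big[Z_n(u)Y_n(u)\big]=\E K\big(V_n(u),u\big)
\qquad\text{and}\qquad
\E Z_n(u)^2\le K(u,u)+\frac2n .
\end{equation}
Consequently, $\E|V_n(u)-u|\le\frac32n^{-1/2}$ and $\E|Z_n(u)-Y_n(u)|^2\le5n^{-1/2}$.
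\end{lemma}

To pass from uniform samples to $P$, note that $q$ is $c^{-1}$-Lipschitz by (a). At almost every $u$ it has derivative $1/f(q(u))$. Indeed, the rule for differentiating an inverse applies whenever $F'(q(u))=f(q(u))$, and this holds for almost every $u$ because $F'=f$ almost everywhere and $q(U_1)$ has a density. We write $q':=1/(f\circ q)$, so that $0<q'\le c^{-1}$ and $\bH=q'\bB$, and we set
\[
\bL_n:=q'\,Y_n .
\]

\begin{lemma}[Linearization]
\label{lem:linear}
As $n\to\infty$, $\E\|\bH_n-\bL_n\|^2\to0$ and $\E\|D_n-D\|^2\to0$.
\end{lemma}

The function $\bL_n$ is a normalized sum of bounded i.i.d.\ terms, so its limit is easy to identify.

\begin{lemma}[Gaussian limit]
\label{lem:gauss}
We have $\bL_n\leadsto\bH$ in $L^2(\omega)$. For each $h\in L^2(\omega)$, the law of $\|\bH+h\|^2$ has no atoms.
\end{lemma}

\subsection{Asymptotic distributions}

Substituting these limits into \eqref{eq:norm} treats the null and the alternatives together.

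\begin{theorem}[Limit of the statistic]
\label{thm:limit}
Let $X_1,\ldots,X_n$ be i.i.d.\ from $P_{\epsilon_n}$.
\begin{itemize}
\item[(i)] If $\gamma_n\to\gamma\in[0,\infty)$, then $nW_{2,\omega}^2(P_n,P)\leadsto\|\bH+\gamma D\|^2$.
\item[(ii)] If $\gamma_n\to\infty$, then $\epsilon_n^{-1}W_{2,\omega}(P_n,P)\to\|D\|$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
\label{rmk:second}
Theorem 2(ii) of \citet{HL} also gives the fluctuations in case (ii), when $\epsilon_n\to0$ and $G^{-1}\circ F$ is Lipschitz. Theorem \ref{thm:main} does not need this refinement, but the same lemmas yield it. Under these conditions $D=(G^{-1}\circ F-\mathrm{Id})\circ q$ is Lipschitz, with constant $\Lambda$ say, so $\gamma_n\|D_n-D\|\le\Lambda\epsilon_n\|Z_n\|\to0$ in probability by \eqref{eq:moments}. Thus $R_n:=\bH_n+\gamma_n(D_n-D)\leadsto\bH$, and \eqref{eq:norm} gives
\[
n^{1/2}\epsilon_n^{-1}\big(W_{2,\omega}^2(P_n,P)-\epsilon_n^2\|D\|^2\big)
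=2\langle R_n,D\rangle+\gamma_n^{-1}\|R_n\|^2\leadsto2\langle\bH,D\rangle .
\]
\end{remark}

\section{Discussion}

\paragraph{Comparison with the existing proof}
The original proof has two parts. The first is the quoted limit theorem in the nonseparable space $\ell^\infty(0,1)$, which requires tightness of the empirical process and the functional delta method. Here the covariance identity in \eqref{eq:moments} does that work, together with bounded convergence and the multivariate central limit theorem. No supremum or modulus of continuity of a random function is ever estimated. The second part splits the statistic into three functionals, applies the extended continuous mapping theorem four times, and deduces consistency from the second-order limit in Remark \ref{rmk:second}. Here it reduces to Slutsky's lemma applied to \eqref{eq:norm}. We also prove that $\Psi_\gamma$ is continuous, a fact the original argument uses without proof.

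\paragraph{Weaker assumptions}
Theorem \ref{thm:main} covers discrete $Q$ with bounded support in all three regimes. It also covers histogram densities $f$, for which the uniform Gaussian limit is false. To see this, suppose $q$ has unequal one-sided derivatives $a_-$ and $a_+$ at some level $u$. Lemma \ref{lem:one} gives $Z_n(u)\leadsto\bB_u$, so $\bH_n(u)\leadsto a_+\max\{\bB_u,0\}+a_-\min\{\bB_u,0\}$, and this limit has nonzero mean. Such levels form a null set and do not affect our argument.

Condition (b) can be replaced by a finite second moment of $Q$ whenever $\omega$ has a bounded density. In that case $D\in L^2(\omega)$, and only the convergence $\E\|D_n-D\|^2\to0$ has to be checked. The proof of Lemma \ref{lem:linear} gives this convergence with any bounded continuous function in place of $D$. These functions are dense in $L^2(0,1)$, and the identity
\[
\E\int_0^1 g(V_n(u))^2\dd u=\E\,\frac1n\sum_{i=1}^ng(U_i)^2=\int_0^1g(u)^2\dd u
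\]
controls the approximation error $g$ uniformly in $n$. This extension includes the choice $Q=N(0,1)$ in the first simulation of Hur and Liang.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:one}}

\begin{proof}
Put $k=\lceil nu\rceil$, and write $V,Z,Y$ for $V_n(u),Z_n(u),Y_n(u)$. Hold all sample points except $U_i$ fixed. Let $a$ and $b$ be the $(k-1)$-th and $k$-th smallest of the fixed points, with $a=0$ if $k=1$ and $b=1$ if $k=n$. As a function of $s=U_i$, the variable $V$ equals $v(s):=\min\{\max\{s,a\},b\}$. The function $s\mapsto K(s,u)$ vanishes at $0$ and $1$ and has derivative $\one\{s\le u\}-u$ for $s\ne u$. Integration by parts gives
\[
\int_0^1\big(v(s)-u\big)\big(u-\one\{s\le u\}\big)\dd s=\int_0^1v'(s)K(s,u)\dd s=\int_a^bK(s,u)\dd s .
\]
Up to a null event, $a<U_i<b$ means that $V=U_i$. Averaging over the fixed points therefore gives
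\[
\E\big[(V-u)(u-\one\{U_i\le u\})\big]=\E\big[K(V,u)\one\{V=U_i\}\big].
\]
Summing over $i$ yields $\E[ZY]=\E K(V,u)$.

Next, $V$ has the $\mathrm{Beta}(k,n+1-k)$ law, with mean $p=k/(n+1)$ and variance $p(1-p)/(n+2)$. Both $p$ and $u$ lie in $[(k-1)/n,k/n]$, so
\[
\E Z^2\le p(1-p)+n(p-u)^2\le K(u,u)+\frac2n\le\frac94 .
\]
In particular, $\E|V-u|\le\frac32n^{-1/2}$. Finally, $\E Y^2=K(u,u)$ and $K(\cdot,u)$ is $1$-Lipschitz, so
\[
\E(Z-Y)^2\le\frac2n+2\,\E\big[K(u,u)-K(V,u)\big]\le\frac2n+2\,\E|V-u|\le\frac5{\sqrt n}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}

\begin{proof}
Fix a level $u$ at which $q$ has derivative $q'(u)$ and the monotone function $G^{-1}$ is continuous. By (c), $\omega$-almost every $u$ qualifies. Let $S_n\in[0,c^{-1}]$ be the slope of the chord of $q$ between $u$ and $V_n(u)$. By Lemma \ref{lem:one}, $V_n(u)\to u$ in probability. Hence $S_n\to q'(u)$ and $D_n(u)\to D(u)$ in probability, and since these variables are bounded,
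\[
\E|S_n-q'(u)|^4\to0,\qquad \E|D_n(u)-D(u)|^2\to0 .
\]
As $\bH_n(u)=S_nZ_n(u)$, we have
\[
\bH_n(u)-\bL_n(u)=S_n\big(Z_n(u)-Y_n(u)\big)+\big(S_n-q'(u)\big)Y_n(u).
\]
The summands in $Y_n(u)$ are independent, centered and bounded by $1$, so $\E Y_n(u)^4\le n^{-2}(n+3n(n-1))\le3$. Lemma \ref{lem:one} and the Cauchy--Schwarz inequality now give
\[
\E|\bH_n(u)-\bL_n(u)|^2\le10c^{-2}n^{-1/2}+2\big(3\,\E|S_n-q'(u)|^4\big)^{1/2}\to0 .
\]
This bound never exceeds $14c^{-2}$, and $\E|D_n(u)-D(u)|^2\le4\sup|D|^2$. Integrating against the finite measure $\omega$ proves both claims, by Fubini's theorem and bounded convergence.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gauss}}

\begin{proof}
Let $\Pi_m$ be the projection onto the first $m$ vectors of an orthonormal basis of $L^2(\omega)$. The normalized i.i.d.\ sum $\bL_n$ and the Gaussian function $\bH$ are centered and have the same bounded covariance $q'(s)q'(u)K(s,u)$. By Fubini's theorem, their coordinates in this basis have the same covariances. Thus $\Pi_m\bL_n\leadsto\Pi_m\bH$ by the central limit theorem in $\R^m$, and for every $n$,
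\[
\E\|\bL_n-\Pi_m\bL_n\|^2=\E\|\bH-\Pi_m\bH\|^2=:r_m .
\]
For any bounded $1$-Lipschitz $\phi\colon L^2(\omega)\to\R$, it follows that $\limsup_n|\E\phi(\bL_n)-\E\phi(\bH)|\le2\sqrt{r_m}$. Since $\E\|\bH\|^2<\infty$, we have $r_m\to0$, and so $\bL_n\leadsto\bH$.

For the second claim, set $\xi=\bB_{1/2}$ and $e(u)=4K(u,1/2)$. The process $\widetilde\bB=\bB-\xi e$ is jointly Gaussian with $\xi$ and uncorrelated with it, hence independent of it. Given $\widetilde\bB$, the variable
\[
\|\bH+h\|^2=\|\xi\,q'e+q'\widetilde\bB+h\|^2
\]
is a quadratic polynomial in $\xi\sim N(0,1/4)$. Its leading coefficient $\|q'e\|^2$ is positive, because $q'e>0$ on $(0,1)$ and $\omega\ne0$ by (c). So it takes any given value with probability zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
By Lemmas \ref{lem:linear} and \ref{lem:gauss} and Slutsky's lemma, $\bH_n\leadsto\bH$ and $D_n\to D$ in probability, both in $L^2(\omega)$. In case (i), it follows that $\bH_n+\gamma_nD_n\leadsto\bH+\gamma D$. In case (ii), it follows that $\gamma_n^{-1}\bH_n+D_n\to D$ in probability. Take norms and use \eqref{eq:norm}.
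\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The variable in \eqref{eq:Psi} equals $\|\bH+\gamma D\|^2-\gamma^2\|D\|^2$. By Lemma \ref{lem:gauss}, each $\Psi_\gamma$ is continuous; in particular, $C_\alpha$ exists. If $\gamma_n\to\gamma\in[0,\infty)$, Theorem \ref{thm:limit}(i) gives
\[
\Prob\big(nW_{2,\omega}^2(P_n,P)\le C_\alpha\big)\to\Psi_\gamma\big(C_\alpha-\gamma^2\|D\|^2\big).
\]
For $\gamma>0$ this is (iii). For $\gamma=0$ the limit is $1-\alpha$, which proves (i) and, on taking $\epsilon_n\equiv0$, the claim about the Type I error. If $\gamma_n\to\infty$, then Theorem \ref{thm:limit}(ii) and $\|D\|>0$ give
\[
\Prob\big(nW_{2,\omega}^2(P_n,P)\le C_\alpha\big)=\Prob\big(\epsilon_n^{-2}W_{2,\omega}^2(P_n,P)\le C_\alpha\gamma_n^{-2}\big)\to0,
\]
which is (ii).
\end{proof}

\end{document}
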